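# Word of Mouth: Which followers with memory can be gamed

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated Stackelberg game, followers with memory respond to the leader's *reputation*, a weighted average of her commitments. Learning algorithms for this setting compete with the best constant commitment, yet the leader might earn more by building a reputation and then spending it. We determine which memories rule this out, allowing the weights to be any lower-triangular stochastic matrix.

Call a memory *word of mouth* if each follower averages the current commitment with opinions handed on by earlier followers, and nobody hands on more evidence than he holds. Our main result is an inverse theorem that is uniform in the horizon. If a memory is $\delta$-far from every word-of-mouth memory, then in one fixed $2\times2$ zero-sum game of value zero the leader wins $\epsilon=2^{-O(\delta^{-10})}$ per round against all followers who $\epsilon$-best respond to her reputation. A loss exponential in a power of $1/\delta$ is unavoidable.

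Consequently, against quantal followers, constant commitments are asymptotically optimal in all strategically zero-sum games if and only if the memory is asymptotically word of mouth and gives the rounds asymptotically equal total influence. For best-responding followers who put positive weight on the current commitment, we also find the exact worst-case gain that each memory permits.

## 1 Introduction

In a Stackelberg game (SG), a leader (she) commits to a strategy and a follower (he) responds. When the game is repeated, followers may judge the leader by her record as well as by her latest promise. Hebbar and Langbort [1] model this by letting each follower respond to a weighted average of her commitments. They give an algorithm that does nearly as well as the best constant commitment in hindsight. Its guarantee has the same form for a window of $B$ rounds as for discounting with factor $1-1/B$.

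Memory, however, also changes what the leader should aim for. A seller can earn a name for low prices and then raise them. If such manoeuvres pay, a leader who learns the best constant commitment forgoes a payoff linear in the horizon. The same issue faces anyone who designs a rating system, or a learning rule that reweights old data. We therefore ask:

**Q:** Which ways of averaging the past leave the leader nothing to gain by manipulating her reputation, and how much do the others give away?

We answer this for strategically zero-sum games. These include zero-sum games and games in which the commitment is a price or a contract. The weights may depend arbitrarily on both dates and on the horizon, and we assume no stationarity, monotonicity or limiting shape.

### 1.1 Road-map and Contributions

Section 2 introduces word-of-mouth memories, and Section 3 sets up the problem. Section 4 contains the results.

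We first show that memories close to word of mouth protect quantal followers (Theorem 3). Our main result is the converse (Theorem 4). Every other memory can be exploited in a single $2\times2$ game, by an amount that depends only on its distance from word of mouth. Together these give necessary and sufficient conditions for the followers to have vanishing regret, and for the benchmark of [1] to be the leader's true optimum in all strategically zero-sum games (Theorem 5).

We then compute the exact worst-case gain against best-responding followers, over games of any size (Theorem 6). In zero-sum games the two memories studied in [1] turn out to be opposites: discounting concedes nothing, while a long window concedes almost the whole payoff range (Corollary 7). Finally, in the model of [1], a leader with a planning oracle can learn the dynamic optimum (Proposition 8).

### 1.2 Related Work

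**Stackelberg games with memory.** Balcan et al. [2] study learning against a sequence of memoryless followers, and [1] adds memory. Both use a constant benchmark. Learners who respond to the full-history average can be exploited beyond this benchmark in auctions [3], general-sum games [4] and contracts [5]. Ahmadi et al. [6] call the excess the *deception bonus* and study its computation for full-history and window memories. These works fix the averaging rule, whereas we classify all such rules.

**Regret under recency.** Smooth fictitious play has small regret [7], and a weighted version of this guarantee holds for recursive recency weights [8]. Windows can cause linear regret [9]. The closest result is due to Schneider and Vodrahalli [10], who show that every mean-based learner run on a sliding window suffers regret at least $1/18-o(1)$ per round. Theorem 4 identifies the obstruction for arbitrary weights.

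**Techniques.** Lemma 1 is the convexity inequality behind the multipliers of absolute stability theory [11, 12]. Exact maximum principles are known to characterize inverses of diagonally dominant M-matrices [13]. Theorem 4 can be read as a dimension-free stability version of that fact for triangular stochastic matrices. Its combination of minimax and sampling follows the spirit of the dense model theorem [14]. Its tightness example uses Razborov's lemma [15] much as it is used for extended formulations [16]. Treating the worst instance as the variable of a convex program, as in Theorem 6, is familiar from performance estimation [17].

## 2 Preliminaries on averaging matrices

For $v\in\mathbb R^H$, let $\operatorname{av}(v)=\frac1H\sum_t v_t$. Products, maxima, inequalities and the parts $v^\pm=\max(\pm v,0)$ are taken entrywise. For an $H\times H$ matrix $E$, let

$$\|E\|_\square=\max_{d\in[-1,1]^H}\operatorname{av}(|Ed|).$$

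A *Z-matrix* is a square matrix with nonpositive off-diagonal entries.

A *memory* is a nonnegative lower-triangular $H\times H$ matrix $A$ whose rows sum to one. It turns commitments $x^1,\dots,x^H$ into reputations $z^t=\sum_{\tau\le t}A_{t\tau}x^\tau$, which we abbreviate as $z=Ax$.

A memory is **word of mouth** if it is invertible and its inverse is a Z-matrix with nonnegative column sums. Writing $-\Phi_{t\tau}$ for the off-diagonal entries of the inverse, this means that $\Phi\ge0$ and

$$z^t=\frac{x^t+\sum_{\tau<t}\Phi_{t\tau}z^\tau}{1+\sum_{\tau<t}\Phi_{t\tau}},\qquad \sum_{t>\tau}\Phi_{t\tau}\le 1+\sum_{s<\tau}\Phi_{\tau s}.$$

Follower $t$ gets one unit of evidence from the promise he hears. He also gets $\Phi_{t\tau}$ units from follower $\tau$, which carry that follower's opinion. The inequality says that no evidence is counted twice.

Two numbers describe a general memory:

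$$\operatorname{dist}(A)=\inf_{R\text{ word of mouth}}\|A-R\|_\square,\qquad \operatorname{imb}(A)=\operatorname{av}(|A^\top\mathbf 1-\mathbf 1|)=\max_{d\in[-1,1]^H}\operatorname{av}(Ad-d).$$

The *imbalance* $\operatorname{imb}(A)$ measures how unequal the total influence of different rounds is. We will use two elementary facts. All proofs are in the appendices.

**Lemma 1.** *Let $Q$ be a Z-matrix with unit row sums and column sums $w_1,\dots,w_H$. If $\xi^t$ is a subgradient of a convex function $\Psi$ at $z^t$ for each $t$, then*

$$\sum_t\big((Qz)^t-z^t\big)^\top\xi^t\ \ge\ \sum_t(w_t-1)\Psi(z^t).$$

For $0<q<1$, let $\mathcal P_q$ be the set of memories whose column sums are at most $1/(1-q)$.

**Lemma 2.**

*(a) Let $R$ be word of mouth and $X=qI+(1-q)R$. Then $P=RX^{-1}=(qR^{-1}+(1-q)I)^{-1}$ lies in $\mathcal P_q$, and $qX^{-1}=I-(1-q)P$.*

*(b) If $P\in\mathcal P_q$, then $q(I-(1-q)P)^{-1}$ is word of mouth and has spectral norm at most $2$.*

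## 3 Problem Setup

### 3.1 Single-shot Stackelberg game

We use the notation of [1]. The leader has payoff matrix $U\in\mathbb R^{N\times M}$, and a follower of type $k\in[K]$ has payoff matrix $V^k$. Given a reputation $z$ in the simplex $\Delta_N$, he plays a maximizer $y^k(z)$ in

$$\phi^k(z)=\max_{y\in\Delta_M}\ z^\top V^ky+h(y)/\eta .$$

For a *best-responding* follower, $h=0$ and ties are broken by any fixed rule. For a *quantal* follower, $h$ is the entropy and $y^k$ is smooth. Let $\mathcal Y(z)$ be the matrix with columns $y^k(z)$. The *stakes* of a game are $\max_{i,i',j}(U_{ij}-U_{i'j})$.

A game is *zero-sum* if $K=1$ and $U+V$ is constant. It is *competitive*, or strategically zero-sum [18], if for every $k$ there are $\lambda_k>0$ and vectors $r^k,c^k$ with

$$U=-\lambda_kV^k+r^k\mathbf 1^\top+\mathbf 1(c^k)^\top .$$

This holds, for example, when the commitment only sets a payment and types differ in their values or costs, since $U+V^k$ then depends only on the follower's action.

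Fix a competitive game and a type distribution $p\in\Delta_K$. The function $\Psi(z)=\sum_kp_k(\lambda_k\phi^k(z)-z^\top r^k)$ is convex, with subgradient $\xi(z)=\sum_kp_k(\lambda_kV^ky^k(z)-r^k)$. This vector differs from $-U\mathcal Y(z)p$ by a multiple of $\mathbf 1$. Hence, for $x,z\in\Delta_N$,

$$x^\top U\mathcal Y(z)p=z^\top U\mathcal Y(z)p-(x-z)^\top\xi(z).\tag{1}$$

### 3.2 Repeated SG against followers with memory

In round $t$ the leader plays $x^t$ and the follower responds to $z^t$, where $z=Ax$. The constant and dynamic values per round are

$$S(p)=\sup_{x}x^\top U\mathcal Y(x)p,\qquad W(p)=\sup_{x^1,\dots,x^H}\frac1H\sum_t(x^t)^\top U\mathcal Y(z^t)p .$$

If types are drawn independently from $p$ and revealed after each commitment, no policy earns more than $W(p)$ per round in expectation. We define

$$\operatorname{Gain}(A)=\sup_p\,[W(p)-S(p)].$$

The followers' side of the question is measured, for a single type, by their worst-case regret

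$$\operatorname{Reg}(A)=\sup_{x^1,\dots,x^H}\max_j\frac1H\sum_t(x^t)^\top\big(V_j-Vy(z^t)\big).$$

Our goals are the following.

**P1:** *Characterize the memories for which Gain, or Reg, is negligible in every fixed game of the relevant class.*

**P2:** *Given a memory, find the largest Gain it permits.*

The model of [1] is the case of *lag memories*, $A_{t\tau}=a_{t-\tau}/b_t$, where $a_0>0$, $a_s\ge0$ and $b_t=\sum_{s<t}a_s$. The mean lag in round $t$ is $\theta_t=b_t^{-1}\sum_{s<t}sa_s$, and $\Theta_H=\sum_{t\le H}\theta_t$. For a fixed game with quantal followers, [1] obtains total regret $O(\sqrt{H+\Theta_H})$ against the constant benchmark.

## 4 Main Results

### 4.1 Memories that cannot be gamed

**Theorem 3.** *Fix a game with quantal followers. There is a constant $C$, depending only on the game and $\eta$, such that the following hold for every horizon and every memory $A$.*

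*(a) $\operatorname{Reg}(A)\le(\ln M)/\eta+C\operatorname{dist}(A)$. If the game is zero-sum, then $\operatorname{Gain}(A)\le\operatorname{Reg}(A)$.*

*(b) If the game is competitive, then $\operatorname{Gain}(A)\le C\sqrt{\operatorname{dist}(A)+\operatorname{imb}(A)}$.*

**Proof Sketch:** Under word of mouth, a promise can be recovered from the reputations through a Z-matrix. Convexity then shows that moving the reputation costs the leader at least what she later collects, apart from effects due to imbalance. Smoothness extends this to nearby memories. See Appendix A.2. $\square$

### 4.2 Every other memory can be gamed

The *test game* is

$$V=\begin{pmatrix}1&0\\-1&0\end{pmatrix},\qquad U=-V.$$

In round $t$ the leader offers a deal worth $d_t=x^t_1-x^t_2\in[-1,1]$ to the follower, who accepts with probability $y_t$. Her average payoff is $-\operatorname{av}(yd)$, and the game has value zero.

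We call $y\in[0,1]^H$ an *$\epsilon$-response* to $d$ if

$$\operatorname{av}(y\cdot Ad)\ge\operatorname{av}((Ad)^+)-\epsilon.$$

Nothing is assumed about how $y$ is produced. Quantal responses qualify with $\epsilon=(\ln2)/\eta$.

**Theorem 4 (Inverse theorem).** *There are absolute constants $C,c>0$ with the following properties.*

*(a) Let $0<\delta\le1$ and $\epsilon=2^{-C\delta^{-10}}$. For every horizon and every memory with $\operatorname{dist}(A)>\delta$, some sequence $d$ earns the leader more than $\epsilon$ per round in the test game against every $\epsilon$-response.*

*(b) For every sufficiently small $\delta$ there is a memory with $\operatorname{dist}(A)>\delta$ for which no sequence earns more than $2^{-c\delta^{-1/2}}$ per round against the best response $y=\mathbb 1[Ad>0]$.*

**Proof Sketch:** Inspecting the signs of $A^{-1}$ does not work, because $A$ may be singular and one wrong sign may be worth arbitrarily little. We instead construct a nearby word-of-mouth memory.

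Suppose no sequence wins, and let $X=qI+(1-q)A$ for a small $q$. Then $A$ and $X$ satisfy an approximate maximum principle, which a fixed-point argument extends from two actions to many. We look for $P\in\mathcal P_q$ with $A\approx PX$. If there is none, linear programming duality produces a violation of the principle with one action per round. Sampling reduces the number of actions to one that is independent of $H$, which is a contradiction. Lemma 2(b) then turns $P$ into the required memory.

For (b), we place in $A^{-1}$ a block of wrong signs that two-action games cannot detect without solving set disjointness. See Appendix B. $\square$

This settles **P1**.

**Theorem 5 (Classification).** *Let $A_1,A_2,\dots$ be memories with arbitrary horizons, and let followers be quantal.*

*(a) The following are equivalent.*

1. *$\operatorname{dist}(A_n)\to0$.*
2. *In every game, $\lim_{\eta\to\infty}\limsup_n\operatorname{Reg}(A_n)=0$.*
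3. *In every zero-sum game, $\lim_{\eta\to\infty}\limsup_n\operatorname{Gain}(A_n)=0$.*

*(b) $\operatorname{Gain}(A_n)\to0$ in every competitive game and for every $\eta$ if and only if $\operatorname{dist}(A_n)\to0$ and $\operatorname{imb}(A_n)\to0$.*

*Both parts remain true if only $2\times2$ games with one type are considered.*

A memory may have zero diagonal after the first round. Part (a) therefore also covers ordinary online learning. It identifies all nonnegative reweightings of past rewards under which exponential weights is consistent in this sense.

### 4.3 The exact price of a memory

For **P2**, let

$$[\![E]\!]=\frac1H\max\Big(\sum_{t,\tau}E^+_{t\tau},\ \sum_{t,\tau}E^-_{t\tau}\Big).$$

**Theorem 6.** *Let $A$ be a memory with positive diagonal, and let followers best respond. For each class below, the supremum of $\operatorname{Gain}(A)$ over games of all sizes equals $\min_{Q\in\mathcal Q}[\![QA-I]\!]$.*

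| | Class of games | $\mathcal Q$ |
|---|---|---|
| (i) | zero-sum, payoffs in $[0,1]$ | Z-matrices with nonnegative column sums |
| (ii) | competitive, stakes at most 1 | Z-matrices with all row and column sums equal to 1 |
| (iii) | arbitrary, stakes at most 1 | $\{I\}$ |

**Proof Sketch:** Record what the action of round $t$ would earn against the promise of round $\tau$. Best responding places linear constraints on this table, and every strictly feasible table is realized by a game. The matrix $Q$ collects the dual variables. See Appendix A.4. $\square$

The value in (iii) is $1-\operatorname{tr}(A)/H$. Any weight on the past can thus be exploited in some general-sum game, which explains our focus on competitive games.

**Corollary 7 (Lag memories).** *Fix weights $(a_s)$, and let $A$ be their memory at horizon $H$.*

1. *$\operatorname{imb}(A)\to0$ as $H\to\infty$ if and only if $\Theta_H=o(H^2)$.*
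2. *Let $a_s=\gamma^s$ with $0<\gamma<1$. Against best responses, Gain is zero in every zero-sum game. Against best or quantal responses, it is at most $\gamma/((1-\gamma)H)$ in every competitive game with stakes at most 1.*
3. *For a window of length $B\le H/2$, the value in Theorem 6(i) lies between $(1-1/B)(1-2B/H)$ and $1-1/B$.*
4. *Let $a_s=(1+s)^{-\alpha}$ with $\alpha\ge0$. Gain tends to zero in every competitive game with quantal followers if and only if $\alpha\ge1$.*

The condition $\Theta_H=o(H^2)$, under which [1] learns the constant benchmark, is therefore one of the two conditions for that benchmark to be right. The other is word of mouth.

### 4.4 Learning and computational aspects

When Gain is positive, the leader can still learn to collect it. The benchmark below is an empirical Bayes envelope in the spirit of [19], and the algorithm adapts the lazy leader of [20].

**Proposition 8.** *Consider any game with $0\le U_{ij}\le\overline U$, quantal followers and a known lag memory. Let $L$ satisfy $\|y^k(z)-y^k(z')\|_1\le L\|z-z'\|_\infty$ for all $k,z,z'$. Suppose types are chosen obliviously and revealed after each round, and let $\bar g$ be their empirical distribution. With an exact planning oracle, the leader can secure an expected total payoff of at least*

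$$H\,W(\bar g)-\overline U\Big(\sqrt{2K(H+L\Theta_H)}+2L\theta_H\Big).$$

The oracle may be expensive, and related planning problems are NP-hard even in zero-sum games [6]. In contrast, each value in Theorem 6 is given by a linear program with $O(H^2)$ variables and constraints. A proposed averaging rule can therefore be audited against a whole class of games at once.

## 5 Limitations and Future work

Theorem 4 leaves a gap between the exponents $1/2$ and $10$. Our characterizations concern classes of games, and an individual game may be immune to a memory that fails them. The extremal games in Theorem 6 have about $H$ actions, and exact values for a fixed number of actions remain open. We also assume that all types share one linear averaging rule. Nonlinear aggregates, such as medians, would need different methods.

## A Proofs for Various Results

### A.1 Proofs of Lemmas 1 and 2

For Lemma 1, unit row sums give $(Qz)^t-z^t=\sum_{\tau\ne t}(-Q_{t\tau})(z^t-z^\tau)$. The coefficients are nonnegative, and $(z^t-z^\tau)^\top\xi^t\ge\Psi(z^t)-\Psi(z^\tau)$. So the $t$-th term on the left is at least $\sum_\tau Q_{t\tau}\Psi(z^\tau)-\Psi(z^t)$. Now sum over $t$.

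For Lemma 2, forward substitution shows that the inverse of a lower-triangular Z-matrix with unit row sums is a memory.

(a) This applies to $P^{-1}=qR^{-1}+(1-q)I$. Moreover $\mathbf 1^\top P^{-1}\ge(1-q)\mathbf 1^\top$, and multiplying on the right by $P\ge0$ bounds the column sums of $P$. The last identity follows from $X-(1-q)R=qI$.

(b) The matrix $(I-(1-q)P)/q$ is a lower-triangular Z-matrix with unit row sums and nonnegative column sums, so its inverse is word of mouth. The row and column sums of $P$ give $\|P\|_2\le(1-q)^{-1/2}$. The Neumann series bounds the norm of the inverse by $q/(1-\sqrt{1-q})\le2$. $\square$

### A.2 Proof of Theorem 3

Let $R$ be word of mouth. Replacing $A$ by $R$ moves the reputations by at most $N\|A-R\|_\square$ in average $\ell_1$ distance. Quantal responses are Lipschitz, so average payoffs change by at most $C\|A-R\|_\square$. Also $\operatorname{imb}(R)\le\operatorname{imb}(A)+\|A-R\|_\square$ and $\|A-R\|_\square\le2$. It therefore suffices to prove the two bounds for $R$.

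(a) Let $w\ge0$ be the column sums of $R^{-1}$, and write $y^t=y(z^t)$. We have

$$(x^t)^\top Vy^t+h(y^t)/\eta=\phi(z^t)+(x^t-z^t)^\top\nabla\phi(z^t).$$

Apply Lemma 1 with $Q=R^{-1}$. For every $j$, the sum over $t$ is at least

$$\sum_tw_t\phi(z^t)\ge\sum_tw_t(z^t)^\top V_j=\sum_t(x^t)^\top V_j.$$

Since $h\le\ln M$, the regret bound follows.

In a zero-sum game we may take $U=-V$. For any memory and any sequence with mean $\bar x$, the leader's average payoff is at most $-\max_j\bar x^\top V_j+\operatorname{Reg}$. This is at most $\bar x^\top Uy(\bar x)+\operatorname{Reg}\le S+\operatorname{Reg}$.

(b) Let $\iota=\operatorname{imb}(R)\le2$, and take $X,P$ from Lemma 2(a). Put $\chi=Xx=z+q(x-z)$ and $f_t=\Psi(\chi^t)$. Since $z=P\chi$, Jensen's inequality gives $\Psi(z^t)\le(Pf)_t$. Next,

$$Pf-f=(R-I)\,qX^{-1}f,\qquad \|qX^{-1}f\|_\infty\le2\|f\|_\infty,$$

so $\operatorname{av}(Pf-f)\le C\iota$. Smoothness gives $f_t\le\Psi(z^t)+q(x^t-z^t)^\top\xi(z^t)+Cq^2$. Combining these bounds,

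$$-\frac1H\sum_t(x^t-z^t)^\top\xi(z^t)\le C(q+\iota/q),$$

uniformly in $p$. By (1), the right side bounds Gain. Take $q=\sqrt\iota/2$, or let $q\to0$ if $\iota=0$. $\square$

### A.3 Proof of Theorem 5

Theorem 3 gives the implications $1\Rightarrow2\Rightarrow3$ and the sufficiency in (b).

Suppose $\operatorname{dist}(A_n)>\delta$ along a subsequence, with $\delta\le1$, and take $\epsilon$ from Theorem 4(a). In the test game $S\le(\ln2)/\eta$, and quantal responses are $(\ln 2)/\eta$-responses. For every $\eta\ge2/\epsilon$, Gain is therefore at least $\epsilon/2$ along the subsequence. This proves $3\Rightarrow1$ and the necessity of the first condition in (b).

For the second condition, keep $V$ from the test game and take $\eta=1$ and $U=\begin{pmatrix}1&0\\3&0\end{pmatrix}$. This competitive game describes a seller who charges $2-d$ to a buyer of value 2. With $\zeta=Ad$ and $\sigma$ the logistic function, she earns $(2-d_t)\sigma(\zeta_t)$ in round $t$.

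The function $(2-\zeta)\sigma(\zeta)$ is log-concave on $[-1,1]$ and stationary at 0, so $S=1$. If $\|d\|_\infty\le\alpha\le1$, the bound $\sigma(\zeta)\ge\frac12+\frac\zeta4-\frac{\zeta^2}4$ gives

$$(2-d_t)\sigma(\zeta_t)\ge1+\tfrac12(\zeta_t-d_t)-\alpha^2.$$

Let $d$ be $\alpha=\operatorname{imb}(A)/4$ times a maximizer in the definition of imbalance. Then $\operatorname{Gain}(A)\ge\operatorname{imb}(A)^2/16$. $\square$

### A.4 Proof of Theorem 6

Throughout, $F\in[0,1]^{H\times H}$, $Z=FA^\top$ and $E=QA-I$. We will use

$$\sum_{t,\tau} Q_{t\tau}Z_{t\tau}-\operatorname{tr}F=\sum_{t,\tau} E_{t\tau}F_{t\tau}.$$

In each game that we construct, the leader has $H$ actions and plays action $t$ in round $t$. Then $z^\tau$ is row $\tau$ of $A$, and the linear form $\ell_t(z)=\sum_iF_{ti}z_i$ satisfies $\ell_t(z^\tau)=Z_{t\tau}$. We describe payoff columns as affine functions on the simplex.

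**(i)** We may take $U=\mathbf 1\mathbf 1^\top-V$. Given a play, put $F_{t\tau}=(x^\tau)^\top Vy(z^t)$ and $c=\min_x\max_jx^\top V_j$. Then $S=1-c$ and $Z_{t\tau}=(z^\tau)^\top Vy(z^t)$. Hence $H\cdot\operatorname{Gain}$ is at most

$$\max\ \{Hc-\operatorname{tr}F:\ Z_{t\tau}\le Z_{\tau\tau}\ (t\neq\tau),\ \ c\le Z_{\tau\tau},\ \ c\in[0,1]\}.\tag{2}$$

Attach multipliers $\Phi_{t\tau}\ge0$ and $w_\tau\ge0$ to the first two families of constraints. Let $Q$ have off-diagonal entries $-\Phi_{t\tau}$ and column sums $w_\tau$. The Lagrangian is $\sum E_{t\tau}(F_{t\tau}-c)$, whose maximum over $F$ and $c$ is $H[\![E]\!]$. By duality, (2) equals $H\min_{\mathcal Q}[\![E]\!]$.

Conversely, $A$ is invertible. For small $\alpha>0$, the point $F^\circ=\frac12\mathbf 1\mathbf 1^\top+\alpha(A^\top)^{-1}$, $c^\circ=\frac12$ has $Z^\circ=\frac12\mathbf 1\mathbf 1^\top+\alpha I$, so it is strictly feasible. Mixing it with an optimizer gives strictly feasible points that approach the value (2).

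For such a point, give the follower actions with payoffs $\ell_1,\dots,\ell_H$ and one action with constant payoff $c$. His unique best response in round $t$ is action $t$, and $S\le1-c$. Thus $\operatorname{Gain}\ge c-\operatorname{tr}(F)/H$.

**(ii)** Let $Q\in\mathcal Q$. By (1) and Lemma 1 with $w=\mathbf 1$, the total excess over $S(p)$ is at most

$$\sum_t(z^t-x^t)^\top\xi(z^t)\le\sum_t\big((Ex)^t\big)^\top\xi(z^t)\le\sum_{t,\tau} E^+_{t\tau}=H[\![E]\!].$$

The last two steps hold because each row of $E$ sums to zero and the entries of $\xi(z^t)$ lie in an interval of length one.

For the converse, consider

$$\max\ \{\operatorname{tr}Z-\operatorname{tr}F:\ \kappa\in\mathbb R^H,\ \ Z_{t\tau}-\kappa_t\le Z_{\tau\tau}-\kappa_\tau\ (t\ne\tau)\}.\tag{3}$$

With multipliers $\Phi_{t\tau}\ge0$, let $Q$ have off-diagonal entries $-\Phi_{t\tau}$ and unit column sums. The Lagrangian is $\sum E_{t\tau}F_{t\tau}+\sum\Phi_{t\tau}(\kappa_t-\kappa_\tau)$. It is bounded in $\kappa$ exactly when $Q$ also has unit row sums. So (3) equals $H\min_{\mathcal Q}[\![E]\!]$.

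The point $(F^\circ,0)$ is strictly feasible, so it suffices to realize any strictly feasible $(F,\kappa)$. For small $\alpha>0$ and each $t$, give the follower two actions:

- Action $t$ pays him $\ell_t-\kappa_t$ and pays the leader $Z_{tt}-\ell_t$.
- Action $t'$ pays him $\ell_t-\kappa_t+\alpha(Z_{tt}-\alpha-\ell_t)$ and pays the leader $-(1-\alpha)\ell_t$.

The sum of payoffs depends only on the follower's action, and the stakes are at most 1. For small $\alpha$, action $t$ is the unique best response to $z^t$, so the leader earns $\operatorname{tr}Z-\operatorname{tr}F$ in total.

At a constant commitment, whenever action $t$ would pay her more than $\alpha$, the follower strictly prefers $t'$. Primed actions pay her at most zero. So $S\le\alpha$, and we let $\alpha\to0$.

**(iii)** With stakes at most 1, replacing $x^t$ by $z^t$ against a fixed response changes the leader's payoff by at most $1-A_{tt}$. This gives $\operatorname{Gain}\le1-\operatorname{tr}(A)/H=[\![A-I]\!]$.

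For the converse, choose linear forms with $\ell^\circ_t(z^\tau)=\mathbb 1[t=\tau]$. At a point $x$ of the simplex:

- Action $t$ pays the follower $\ell_t^\circ(x)$ and pays the leader $x_t-A_{tt}$.
- Action $t'$ pays him $\ell^\circ_t(x)+\alpha(x_t-A_{tt}-\alpha)$ and pays her 0.

As in (ii), for small $\alpha$ we have $S\le\alpha$, while she earns $1-A_{tt}$ in round $t$. $\square$

### A.5 Proof of Corollary 7

**Part 1.** Taking $d_t=-t/H$ gives $\operatorname{imb}(A)\ge\Theta_H/H^2$. In the other direction, column $\tau$ sums to at least $b_{H-\tau+1}/b_H$, and the column sums average to one. Also

$$\sum_{t\le H}(1-b_t/b_H)=\theta_H.\tag{4}$$

Since $\theta_t$ is nondecreasing, $\operatorname{imb}(A)\le2\theta_H/H\le2\Theta_{2H}/H^2$.

**Part 2.** Here $x^t=b_tz^t-\gamma b_{t-1}z^{t-1}$. So $A^{-1}$ is a Z-matrix with column sums $w_t=1-\gamma^t$ for $t<H$ and $w_H=b_H\ge1$. Theorem 6(i) with $Q=A^{-1}$ gives the first claim.

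By (1) and Lemma 1, the total excess in a competitive game is at most $\sum_t(1-w_t)\Psi(z^t)$. The coefficients sum to zero, and their positive parts sum to at most $\gamma/(1-\gamma)$. Finally, $\Psi(z)-\Psi(z')\le(z-z')^\top\xi(z)\le1$ on the simplex.

**Part 3.** The upper bound follows from Theorem 6(iii). For the lower bound, take $c=1-1/B$ in (2). For $t<2B$, let row $t$ of $F$ be constantly $c$. For $t\ge2B$, let $F_{t\tau}=\mathbb 1[t-B<\tau<t]$. Then $Z_{t\tau}\le c=Z_{\tau\tau}$ for all $t,\tau$, and the objective is $c(H-2B+1)$.

**Part 4.** Define $f_j$ by $a_s=\sum_{j=1}^sf_ja_{s-j}$ for $s\ge1$. Kaluza's theorem [21] states that every $f_j$ is nonnegative when $a$ is positive and log-convex, as it is here. Since $a$ is nonincreasing, $\sum_jf_j\le1$.

Now $x^t=b_tz^t-\sum_{\tau<t}f_{t-\tau}b_\tau z^\tau$, so $A$ is word of mouth. The mean lag $\theta_t$ is of order $t$ for $\alpha<1$ and is $o(t)$ for $\alpha\ge1$. Apply Part 1 and Theorem 5(b). $\square$

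### A.6 Proof of Proposition 8

A *plan* is an $H$-periodic sequence $\pi$ in $\Delta_N$. Define

$$\bar z_i(\pi)=\frac1{b_H}\sum_{s<H}a_s\pi_{i-s},\qquad v(\pi)=\frac1H\sum_{i=1}^H\mathcal Y(\bar z_i(\pi))^\top U^\top\pi_i\in[0,\overline U]^K.$$

Given $\Gamma\in\mathbb R^K$, the oracle returns a fixed maximizer of $v(\pi)^\top\Gamma$. Let $g^t$ be the indicator vector of the type in round $t$, and let $G^t=\sum_{\tau\le t}g^\tau$.

The leader draws $\sigma$ uniformly from $[0,1/\nu)^K$ and, independently, a phase $\omega$ uniformly from $[H]$. In round $t$, let $\Gamma^t$ be the unique point of the grid $\sigma+\nu^{-1}\mathbb Z^K$ in $G^{t-1}+[0,1/\nu)^K$. She obtains the plan $\pi^t$ for $\Gamma^t$ and plays $x^t=\pi^t_{t+\omega}$.

The point $\Gamma^t$ has the law of $G^{t-1}+\sigma$, and $\Pr(\Gamma^{t+1}\ne\Gamma^t)\le\nu$. The be-the-leader inequality [20] says that using the maximizer for $G^t+\sigma$ in each round $t$ loses at most $\overline U\|\sigma\|_1$ against any fixed plan. Hence

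$$\sum_t\mathbb E\,v(\pi^t)^\top g^t\ge\max_\pi v(\pi)^\top G^H-\overline U\Big(\frac K{2\nu}+\nu H\Big).$$

If the reputation in round $t$ were $\bar z_{t+\omega}(\pi^t)$, the left side would be her expected payoff, by averaging over $\omega$. Since $\Pr(\pi^{t-s}\ne\pi^t)\le\nu s$, the true reputation is within $\nu\theta_t+1-b_t/b_H$ of this one in expected $\ell_\infty$ distance. By (4), the discrepancy costs at most $\overline UL(\nu\Theta_H+\theta_H)$.

Extending an optimal sequence periodically and using (4) again gives $\max_\pi v(\pi)^\top G^H\ge HW(\bar g)-\overline UL\theta_H$. Take $\nu=\sqrt{K/(2(H+L\Theta_H))}$. $\square$

## B Proof of Theorem 4

### B.1 Preliminaries for Theorem 4

Fix $0<q\le\frac12$ and $\epsilon>0$, and let $X=qI+(1-q)A$. We use the following approximate maximum principle:

$$(1-q)\operatorname{av}((Av)^+)\le\operatorname{av}((Xv)^+)+\epsilon\|v\|_\infty\quad\text{for all }v\in\mathbb R^H.\tag{5}$$

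**Lemma 9.** *If (5) fails, some $d\in[-1,1]^H$ earns more than $\epsilon$ per round against every $\epsilon$-response.*

**Proof:** By homogeneity, (5) fails for some $d$ with $\|d\|_\infty=1$. For any $\epsilon$-response $y$,

$$\begin{aligned}q\operatorname{av}(yd)&=\operatorname{av}(y\cdot Xd)-(1-q)\operatorname{av}(y\cdot Ad)\\&\le\operatorname{av}((Xd)^+)-(1-q)\operatorname{av}((Ad)^+)+(1-q)\epsilon<-q\epsilon.\qquad\square\end{aligned}$$

**Lemma 10 (From two actions to many).** *Assume (5). If $v^1,\dots,v^n$ satisfy $\|v^i\|_\infty\le\Lambda$, then*

$$(1-q)\operatorname{av}\big(\max_i(Av^i)^+\big)\le\operatorname{av}\big(\max_i(Xv^i)^+\big)+100\,n\Lambda\epsilon/q^2 .$$

**Proof:** Rescale so that $\Lambda=1$, and let $\psi=\max_i(Xv^i)^+\in[0,1]^H$. We first solve $Xu=\psi$ approximately with $u$ bounded.

Let $\operatorname{cl}$ clip each entry to $[-2,2]$. Brouwer's theorem gives $u\in[-3/q,3/q]^H$ with

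$$u=\big(\psi-(1-q)\operatorname{cl}(Au)\big)/q.$$

Put $\zeta=Au$ and $e=Xu-\psi=(1-q)(\zeta-\operatorname{cl}\zeta)$. Since $X\mathbf 1=\mathbf 1$,

$$X(u-\mathbf 1)=\psi-\mathbf 1+e\le(1-q)(\zeta-2)^+.$$

Applying (5) to $u-\mathbf 1$ yields

$$(1-q)\operatorname{av}\big((\zeta-1)^+-(\zeta-2)^+\big)\le4\epsilon/q .$$

The averaged quantity is nonnegative and equals 1 where $\zeta_t>2$. So at most a fraction $8\epsilon/q$ of rounds have $\zeta_t>2$. The same argument for $-u-\mathbf 1$ bounds the fraction with $\zeta_t<-2$. As $e$ vanishes elsewhere and $|e|\le3/q$, we obtain $\operatorname{av}(|e|)\le48\epsilon/q^2$.

Now $Xu\le\psi+|e|$ and $X(v^i-u)\le|e|$. Applying (5) to $u$ and to $v^i-u$, and using $4/q\le2/q^2$, gives

$$(1-q)\operatorname{av}((Au)^+)\le\operatorname{av}(\psi)+\frac{50\epsilon}{q^2},\qquad(1-q)\operatorname{av}\big((A(v^i-u))^+\big)\le\frac{50\epsilon}{q^2}.$$

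The lemma follows from $\max_i(Av^i)^+\le(Au)^++\sum_i(A(v^i-u))^+$. $\square$

**Lemma 11 (Finding who listens to whom).** *Assume (5). For every integer $J\ge2$ there is $P\in\mathcal P_q$ with*

$$\|A-PX\|_\square\le\beta:=\frac{10}{qJ}+\beta_0,\qquad\text{where }\ \beta_0=\frac{1200\,J^3\,2^{J^2}\epsilon}{q^3}.$$

**Proof:** *Step 1: duality.* The norm is the maximum of $\operatorname{av}(s\cdot(A-PX)d)$ over sign vectors $s,d$. The set $\mathcal P_q$ is a polytope containing $I$. By the minimax theorem, it suffices to treat one random pair $(s,d)$ with an arbitrary distribution. Put

$$\omega_t=\mathbb E[s_t(Ad)_t],\qquad\varphi_{t\tau}=\mathbb E[s_t(Xd)_\tau]\in[-1,1],\qquad \mathrm{val}=\max_{P\in\mathcal P_q}\frac1H\sum_{t,\tau}P_{t\tau}\varphi_{t\tau}.$$

We must show that $\operatorname{av}(\omega)\le\mathrm{val}+\beta$.

Dualizing the column constraints gives a vector $\psi\ge0$ with

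$$\mathrm{val}=\operatorname{av}(\kappa)+\frac{\operatorname{av}(\psi)}{1-q},\qquad\kappa_t=\max_{\tau\le t}(\varphi_{t\tau}-\psi_\tau).\tag{6}$$

Here $-1-\psi_t\le\kappa_t\le1$. Since $\mathrm{val}\le1$, it follows that $\operatorname{av}(\psi)\le2/q$.

*Step 2: rounding.* Let $\bar\kappa_t$ be $\max(\kappa_t,-J)$ rounded up to a multiple of $1/J$. It lies in $[-J,1]$ and takes at most $2J^2$ values. Moreover,

$$\bar\kappa_t-\kappa_t\le\tfrac1J+(\psi_t+1-J)^+\le\tfrac1J+(\psi_t-J-1)^++2\cdot\mathbb 1[\psi_t>J-1].$$

By Markov's inequality, at most a fraction $4/(qJ)$ of rounds have $\psi_t>J-1$. Therefore

$$\operatorname{av}(\bar\kappa)\le\operatorname{av}(\kappa)+\operatorname{av}\big((\psi-J-1)^+\big)+\frac9{qJ}.\tag{7}$$

*Step 3: sampling.* Draw $J^2$ independent copies $(s^i,d^i)$ of $(s,d)$. For each round $t$, define two vectors in $\mathbb R^H$:

$$f^t=\frac1{J^2}\sum_is^i_t\,d^i-\bar\kappa_t\mathbf 1,\qquad v^t=f^t-\frac1q(Xf^t-\psi)^+.$$

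Given the sample, $v^t$ depends on $t$ only through $J^2$ signs and $\bar\kappa_t$. So there are at most $2J^2\,2^{J^2}$ distinct vectors $v^t$, whatever the horizon. Since $\|f^t\|_\infty\le J+1$ and $\psi\ge0$, we have $\|v^t\|_\infty\le(J+1)(1+1/q)\le3J/q$.

Because $X\ge qI$ entrywise,

$$Xv^t\le Xf^t-(Xf^t-\psi)^+=\min(Xf^t,\psi)\le\min(J+1,\psi).$$

Lemma 10 then gives, for every sample,

$$\frac1H\sum_t(Av^t)_t\le\frac{\operatorname{av}(\min(J+1,\psi))}{1-q}+\beta_0.\tag{8}$$

*Step 4: expectations.* We have $\mathbb E(Af^t)_t=\omega_t-\bar\kappa_t$. For $\tau\le t$, the variable $(Xf^t)_\tau-\psi_\tau$ has mean $\varphi_{t\tau}-\bar\kappa_t-\psi_\tau\le0$ and standard deviation at most $1/J$. Its positive part therefore has mean at most $1/J$. Row $t$ of $A$ is a probability vector supported on $\tau\le t$, so

$$\mathbb E(Av^t)_t\ge\omega_t-\bar\kappa_t-\frac1{qJ}.$$

Take expectations in (8), and use (7) with $\min(J+1,\psi)+(\psi-J-1)^+=\psi$. This gives

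$$\operatorname{av}(\omega)\le\operatorname{av}(\kappa)+\frac{\operatorname{av}(\psi)}{1-q}+\frac{10}{qJ}+\beta_0,$$

and the right side is $\mathrm{val}+\beta$ by (6). $\square$

### B.2 Proof of part (a)

Let $q=\delta/4$ and $J=\lceil40/q^5\rceil$. For a large enough absolute constant $C$,

$$\epsilon=2^{-C\delta^{-10}}\le\frac{q^7}{4800\,J^3\,2^{J^2}},$$

and then $\beta\le q^4/2$. By Lemma 9, it suffices to show that (5) implies $\operatorname{dist}(A)\le\delta$.

Take $P$ from Lemma 11 and let $R=q(I-(1-q)P)^{-1}$. By Lemma 2(b), $R$ is word of mouth and $\|R\|_2\le2$. Expanding $X$ gives $R^{-1}X=I+\frac{1-q}q(A-PX)$, so

$$X-R=\frac{1-q}{q}\,R\,(A-PX).$$

For $d\in[-1,1]^H$, the vector $e=(A-PX)d$ satisfies $|e|\le2$ and $\operatorname{av}(|e|)\le\beta$. Hence

$$\operatorname{av}(|Re|)\le\sqrt{\operatorname{av}((Re)^2)}\le2\sqrt{2\beta}\le2q^2.$$

Thus $\|X-R\|_\square\le2q$. Since also $\|A-X\|_\square\le2q$, we conclude that $\operatorname{dist}(A)\le4q=\delta$. $\square$

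### B.3 Proof of part (b)

Let $\Omega$ be the family of $k$-element subsets of $[4k-1]$. For $i=0,1$, let $\mu_i$ be the uniform distribution on pairs $(a,b)\in\Omega^2$ with $|a\cap b|=i$.

Razborov's lemma [15] provides absolute constants $\kappa\in(0,\frac12]$ and $c_0>0$ such that, for all large $k$ and all $\mathcal F,\mathcal G\subseteq\Omega$,

$$\mu_1(\mathcal F\times\mathcal G)\ge\kappa\,\mu_0(\mathcal F\times\mathcal G)-2^{-c_0k}.$$

The matrices $D_i=|\Omega|\mu_i$ are doubly stochastic. Put $T=D_1-\kappa D_0$. By bilinearity,

$$f^\top Tg\ge-|\Omega|\,2^{-c_0k}\quad\text{for all }f,g\in[0,1]^\Omega.\tag{9}$$

Take $H=3|\Omega|$ and $A=Q^{-1}$, where

$$Q=\begin{pmatrix}I&0&0\\-\frac12D_0&\frac32I&0\\-\frac12T&-I&mI\end{pmatrix},\qquad m=\frac{5-\kappa}2.$$

The rows of $Q$ sum to one. Its column sums $w_\tau$ are $\kappa/2$, $1/2$ and $m$ in the three blocks. The $(3,1)$ block of $A$ is $(\frac12T+\frac13D_0)/m\ge0$, and its other blocks are clearly nonnegative. So $A$ is a memory.

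*The leader wins little.* Let $\zeta=Ad$ and $y=\mathbb 1[\zeta>0]$. Since $d=Q\zeta$,

$$\sum_ty_td_t=\sum_\tau w_\tau\zeta_\tau^+-\sum_{t,\tau}Q_{t\tau}\big[(1-y_t)\zeta_\tau^++y_t\zeta_\tau^-\big].$$

The bracket is nonnegative and vanishes when $t=\tau$. Only the $(3,1)$ block can therefore contribute a negative amount, and by (9) it contributes at least $-|\Omega|2^{-c_0k}$. The leader wins at most $2^{-c_0k}$ per round.

*The memory is far from word of mouth.* Let $R$ be word of mouth and $q=\kappa/2$. Define $X_R,P_R$ as in Lemma 2(a), and define $X_A,P_A$ from $A$ by the same formulas. Then

$$P_R-P_A=qX_R^{-1}(R-A)X_A^{-1}.$$

By Lemma 2(a), the absolute column sums of $qX_R^{-1}$ are at most 2. Block inversion of $qQ+(1-q)I$ shows that the absolute row sums of $P_A$, and hence of $X_A^{-1}=(I-(1-q)P_A)/q$, are bounded by an absolute constant. Thus

$$\|P_R-P_A\|_\square\le C_1\|R-A\|_\square.$$

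The same inversion shows that the $(3,1)$ block of $P_A$ is

$$\frac{q}{2(1-q+qm)}\Big(D_1-\Big(\kappa-\frac{2q}{2+q}\Big)D_0\Big),\qquad\text{where }\ \kappa-\frac{2q}{2+q}\ge\frac\kappa2.$$

Take its entrywise inner product with the nonnegative matrix $(|a\cap b|-1)^2$. That matrix vanishes on the support of $D_1$ and equals 1 on the support of $D_0$. The result is therefore at most $-c_1H$ for an absolute constant $c_1>0$. The same inner product for $P_R$ is nonnegative, because $P_R\ge0$.

Expanding $(\sum_i\mathbb 1[i\in a]\,\mathbb 1[i\in b]-1)^2$ writes this matrix as a signed sum of $16k^2$ indicators of rectangles. The sum of $P_R-P_A$ over any rectangle is at most $H\|P_R-P_A\|_\square$ in absolute value. It follows that

$$c_1\le16k^2\,\|P_R-P_A\|_\square\le16C_1k^2\,\|R-A\|_\square.$$

So $\operatorname{dist}(A)\ge c_2/k^2$ for an absolute constant $c_2>0$. Choosing the largest $k$ with $c_2/k^2>\delta$ completes the proof. $\square$
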